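# A Sharp Computational Threshold for Gibbs Measures with Estimated Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the loss in a Gibbs measure is estimated from $m$ pseudo-observations, Monte Carlo methods target an implicit posterior that averages the exponentiated loss over simulations. Standard pseudo-marginal algorithms can take exponentially long to reach it. We determine, up to a constant, how large $m$ must be for this posterior to be computable in the worst case. Take the learning rate to be $n$, and let the estimated loss be any bounded, smooth and convex function of an average of bounded features. Once $m\ge C\sqrt{n\log n}$, redrawing one pseudo-observation at a time from its conditional law, with the parameter fixed, converges in $O(m\log n)$ updates. This holds for every model and in every dimension, and it gives a polynomial-time sampler for explicitly listed finite models. For $n^{1/4}\le m\le c\sqrt{n\log n}$, sampling is NP-hard. Both results apply to the maximum mean discrepancy with a bounded kernel, and to kernel density likelihoods whose kernel is bounded above and away from zero. The second case also gives the threshold for Bayesian mixtures with $m$ equally weighted components and such kernels.

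## 1 Introduction

Gibbs measures allow Bayesian inference to be based on a loss, and are widely used when the likelihood is misspecified or unavailable. Many of the losses involved are integrals against the model, and are estimated by simulation. Frazier et al. (2024) pointed out that an algorithm using such an estimate has a different target, which they called the implicit posterior. Their bounds suggested that $m\asymp\sqrt n$ pseudo-observations suffice for the maximum mean discrepancy (MMD). A later version of their work finds that $m$ must often be of order $n$, and avoids the implicit posterior when unbiased gradients are available (Frazier et al., 2025).

These are results about a stationary distribution, and they leave open whether an algorithm can reach it. The usual tuning rule for pseudo-marginal methods keeps the variance of the log weight bounded (Doucet et al., 2015). For an estimated loss, this generally takes $m\asymp n^2$ (Lu et al., 2026). The values of $m$ under discussion are therefore far below the range in which the implicit posterior is known to be computable.

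The current paper locates the boundary of this range at $m\asymp\sqrt{n\log n}$. Above it, a simple sampler for the pseudo-observations mixes at the rate of independent variables, up to a factor of two. Below it, the implicit posterior can be NP-hard to sample, even when the exact Gibbs measure is easy to compute. The positive result uses only convexity and smoothness. It therefore covers losses such as the kernel density likelihood, in which all $m$ pseudo-observations interact at once.

## 2 Motivation and Setup

Let $y_{1:n}$ be the data, $\{P_\theta:\theta\in\Theta\}$ a model for one observation in $\mathcal Y$, and $\pi$ a prior. We normalise losses to be of order one, so that the usual learning rate is $\omega=n$.

### 2.1 The Implicit Posterior

Let $\mathsf L_{m,n}(\theta,u_{1:m})$ estimate a loss $\mathsf L_n(\theta)$ from independent draws $u_{1:m}$ of $P_\theta$. The implicit posterior is
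$$
\overline\pi(\theta\mid\mathsf L_{m,n})\propto\pi(\theta)Z(\theta),\qquad Z(\theta)=\mathbb E_{U_{1:m}\sim P_\theta^{\otimes m}}\big[e^{-\omega\mathsf L_{m,n}(\theta,U_{1:m})}\big].
$$
It is the marginal of the joint law targeted by a pseudo-marginal chain (Andrieu and Roberts, 2009). Under that joint law, the pseudo-observations given $\theta$ have distribution
$$
\nu_\theta(\mathrm du_{1:m})=Z(\theta)^{-1}e^{-\omega\mathsf L_{m,n}(\theta,u_{1:m})}P_\theta^{\otimes m}(\mathrm du_{1:m}).
$$

### 2.2 Computational Challenges

The standard algorithm proposes a fresh batch $u_{1:m}$ at each iteration. An alternative is to refresh only part of the batch (Tran et al., 2016; Prangle et al., 2018). We study the extreme case. An *update* picks $j$ uniformly and redraws $u_j$ from its conditional law under $\nu_\theta$.

Existing guarantees for such updates cover only part of the problem. Conditions that bound the interaction on both sides (Eldan et al., 2022; Anari et al., 2024) require $m\gtrsim\omega$ in the worst case. For binary variables, Chen et al. (2025) and Guo et al. (2026) give one-sided eigenvalue criteria. For Langevin dynamics with convex energies, Wang (2024) and Chewi et al. (2024) obtain bounds uniform in $m$, which rely on a functional inequality for a single particle. The closest result is that of Mikulincer and Sohn (2025). In our scaling, they reach $m\ge\omega^{1/2+\epsilon}$ for binary variables when the large part of the loss is a quadratic of rank one.

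### 2.3 Applicability of Results

The three examples of Frazier et al. (2024) share one structure: each estimated loss is a convex function of an average over the pseudo-observations. The function is affine for the $\beta$-divergence (Ghosh and Basu, 2016), and then $\nu_\theta$ is a product measure. It is quadratic for the MMD (Chérief-Abdellatif and Alquier, 2020),
$$
\mathsf L^k_{m,n}=\mathrm{MMD}_k^2\Big(\frac1m\sum_{j=1}^m\delta_{u_j},\frac1n\sum_{i=1}^n\delta_{y_i}\Big).
$$
It is not a polynomial for the kernel density estimation (KDE) loss of Turner and Sederberg (2014), which we write for a general positive kernel as
$$
\mathsf L^h_{m,n}=-\frac1n\sum_{i=1}^n\log\Big\{\frac1m\sum_{j=1}^mk(y_i,u_j)\Big\}.
$$

### 2.4 Motivating Example

Let $P_\theta$ be uniform on $\{-1,1\}$, let $\mathsf L_{m,n}=(\bar u-1)^2$, and suppose that $3\le m\le\omega/4$. Since $Z(\theta)\ge2^{-m}$, we have $\nu_\theta(\bar u<1/2)\le(2/e)^m<0.4$. A fresh batch has $\bar u\ge1/2$ with probability at most $e^{-m/8}$. Any method that selects one of $T$ fresh batches is therefore at total variation distance at least $0.6-Te^{-m/8}$ from $\nu_\theta$. In contrast, Theorem 1 shows that $O(m\log\omega)$ updates suffice once $m\ge C\sqrt{\omega\log\omega}$.

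## 3 A New Computational Theory

### 3.1 Preliminaries

We write $u_{-j}$ for the pseudo-observations other than $u_j$, and measure derivatives in the operator norm of multilinear forms. In the following assumptions, every object may depend on $\theta$ and $y_{1:n}$.

**Assumption 1.** We have $\mathsf L_{m,n}=\mathcal L\{m^{-1}\sum_j\phi(u_j)\}$. Here $\phi$ is a measurable map into a closed convex subset $\mathcal C$ of the unit ball of a separable Hilbert space $\mathcal H$, and $\nabla^2\mathcal L\succeq0$ on $\mathcal C$.

**Assumption 2.** One of the following holds.

(i) $\mathcal L$ is six times continuously differentiable near $\mathcal C$, and $\|\nabla^k\mathcal L\|\le K$ on $\mathcal C$ for $2\le k\le6$. In this case we set $\varrho=1$.

(ii) $\mathcal H$ is finite-dimensional, and its complexification has a norm $\|\cdot\|_*$ with $\|\phi\|_*\le1$. For some $\varrho\in(0,1]$, $\mathcal L$ extends holomorphically to the points within $\|\cdot\|_*$-distance $\varrho$ of $\mathcal C$. The extension is real at real points and satisfies $\|\nabla^2\mathcal L\|\le K$.

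Part (i) needs only finitely many derivatives. Part (ii) suits losses that are smooth in a supremum norm. Neither part restricts $P_\theta$, bounds the dimension, or requires strong convexity.

### 3.2 Computation above the Threshold (large $m$)

**Theorem 1.** *There is a constant $C$, depending only on $\varrho$, with the following property. If Assumptions 1 and 2 hold and*
$$
m^2\ge C\,K\omega\log(2m),\tag{1}
$$
*then every law $\xi$ with a bounded density relative to $\nu_\theta$ satisfies*
$$
\mathrm{KL}(\xi\|\nu_\theta)\le2\sum_{j=1}^m\mathbb E_\xi\,\mathrm{KL}\{\xi(\cdot\mid U_{-j})\,\|\,\nu_\theta(\cdot\mid U_{-j})\}.\tag{2}
$$
*Each update therefore multiplies $\mathrm{KL}(\xi\|\nu_\theta)$ by at most $1-1/(2m)$.*

Let $\Delta$ be the oscillation of $\mathcal L$ on $\mathcal C$. A fresh batch has divergence at most $\omega\Delta$ from $\nu_\theta$, so $\lceil2m\log_+(\omega\Delta/\epsilon^2)\rceil$ updates bring it within total variation distance $\epsilon$. Condition (1) also holds at all smaller learning rates. We can therefore use annealed importance sampling (Neal, 2001) to pass from $\nu_\theta$ to the implicit posterior.

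**Corollary 1.** *Under the conditions of Theorem 1, $Z(\theta)$ has a positive unbiased estimator with relative variance at most $1/10$. It uses one fresh batch and $O\{m(1+\omega\Delta)^2\}$ updates, at learning rates at most $\omega$.*

*Suppose further that these conditions hold at every $\theta$ with a common $\Delta$, that $\Theta$ and $\mathcal Y$ are finite with all probabilities listed, and that the loss can be evaluated in polynomial time. Then $\overline\pi(\theta\mid\mathsf L_{m,n})$ can be sampled to total variation error $\epsilon$ in time polynomial in $m$, $\omega\Delta$, $1/\epsilon$ and the input length.*

These results count updates, each of which is a sampling problem for one observation. If $P_\theta$ is a black box and $\|\nabla\mathcal L\|\le G$, rejection sampling performs an update with at most $e^{4G\omega/m}$ simulations on average. This bound is constant for $m\gtrsim\omega$, but it is not polynomial near the threshold.

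### 3.3 Hardness below the Threshold (small $m$)

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $\omega=n$, and let $m=m(n)$ be computable in polynomial time, with $n^{1/4}\le m\le c\sqrt{n\log n}$ for large $n$. Consider explicitly listed finite models, with either the MMD loss and a kernel bounded by one, or the KDE loss and a kernel with values in $[1/2,3/2]$.*

*(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $n$ and the input length samples $\overline\pi(\theta\mid\mathsf L_{m,n})$ to total variation error $1/4$ on all instances. This holds even for $\Theta=\{0,1\}$ with a uniform prior.*

*(ii) For every large power of two $n$, there is an instance for which (2) fails even with $2$ replaced by $\exp(m^{1/200})$.*

In these instances the exact loss is an explicit finite sum, so the difficulty is created entirely by estimating it.

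### 3.4 Structure of the Proofs

Each pseudo-observation interacts with each other one with strength up to $K\omega/m^2$. At the threshold, these strengths add up to $m/\log m$, so a perturbation of independence is of no use. We instead expand $\log Z$ around its mean-field value at fixed marginals, as in Thouless et al. (1977) and Plefka (1982). The main work is to bound this expansion to order $\log m$, uniformly in the model and the dimension. The truncation on shrinking complex domains follows the treatment of analytic symbols in Sjöstrand (1982).

The expansion requires strong convexity. We create it with an auxiliary Gaussian variable, in the spirit of Bauerschmidt and Bodineau (2019), and then remove it without loss. The final step from covariances to (2) is a known local-to-global argument (Carlen et al., 2003; Anari et al., 2020, 2022). Theorem 2 uses the periodic ripple of a Gaussian sum over a lattice, which also underlies the smoothing parameter of Micciancio and Regev (2007).

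## 4 Applications

### 4.1 Maximum Mean Discrepancy (MMD)

**Lemma 1.** *If $k$ is a measurable positive definite kernel with a separable reproducing kernel Hilbert space and $k(u,u)\le1$, then $\mathsf L^k_{m,n}$ satisfies Assumptions 1 and 2(i) with $K=2$ and $\Delta\le4$.*

For $\omega=n$, the threshold is therefore $m\asymp\sqrt{n\log n}$, and the choice $m\asymp\sqrt n$ falls on its hard side. For $m=n$, Theorem 1 permits $\omega\le cn^2/\log n$. In the language of approximate Bayesian computation, this is a tolerance of order $\sqrt{\log n}/n$, with any number of averaged summaries of total norm at most one.

### 4.2 Kernel Density Estimation (KDE) and Bayesian Mixtures

**Lemma 2.** *If $k>0$ and $\sup k\le B\inf k$, then up to an additive constant, $\mathsf L^h_{m,n}$ satisfies Assumptions 1 and 2(ii) with $K=4B^2$, $\varrho=1/(2B)$ and $\Delta\le\log B$.*

For $\omega=n$, the law $\nu_\theta$ is exactly the posterior of the locations in the mixture $m^{-1}\sum_jk(\cdot,u_j)$ under independent priors $P_\theta$. For arbitrary data, its Gibbs sampler thus converges in $O(m\log n)$ updates once $m\ge C(B)\sqrt{n\log n}$. By Theorem 2, the order $\sqrt{n\log n}$ cannot be improved, already for $B=3$. The lemma covers a continuous positive kernel with fixed bandwidth on a compact set. We do not track the dependence of $C(B)$ on a shrinking bandwidth.

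## 5 Discussion

The number of pseudo-observations determines both what the implicit posterior is and whether it can be computed. For smooth convex losses, the worst-case answer to the second question is $m\asymp\sqrt{n\log n}$. This is far below the $n^2$ suggested by the variance of the log weight. Between the two, the failure of the standard algorithm is due to refreshing all pseudo-observations at once.

Our results do not say that the implicit posterior is close to the exact Gibbs measure at the threshold, and accuracy may require a larger $m$. For general $\Theta$, Corollary 1 controls the simulation noise but leaves the problem of exploring $\Theta$. Theorem 2 is a worst-case statement, and particular kernels may be tractable below the threshold. We do not know the best constants, or the smallest number of derivatives for which Theorem 1 holds.

# Appendix

## A Technical Lemmas

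Let $\mathcal X_1,\dots,\mathcal X_m$ be disjoint nonempty finite sets, called blocks, with union $\mathcal X$. Put
$$
\lambda=c_*/\log m,\qquad r=m\sqrt\lambda .
$$
Constants $C$ depend only on $\varrho$. We choose $c_*$ small in terms of these constants, and then assume that $m\ge m_0(\varrho)$. In particular, $m\lambda\ge1$. Dots denote bilinear products, $|\cdot|$ is the Euclidean norm, and $|\cdot|_1$ is the $\ell^1$ norm.

Each $x\in\mathcal X$ carries a vector $\psi_x\in\mathbb R^D$ with $|\psi_x|,\|\psi_x\|_*\le\sqrt\lambda$. Let $\Psi$ be the matrix with these columns, and put
$$
\mathcal K=m\operatorname{conv}\{\psi_x\},\qquad d(z)=\operatorname{dist}_*(z,\mathcal K)/(\varrho r).
$$
Let $V$ be holomorphic on $\{d<1\}\subset\mathbb C^D$ and real at real points, with $\|\nabla^2V-I\|\le1/10$. For $a\in\mathbb R^{\mathcal X}$, define a law on $\prod_j\mathcal X_j$ by
$$
\mu_a(x_{1:m})\propto\exp\Big\{\sum_ja_{x_j}-V(S)\Big\},\qquad S=\sum_j\psi_{x_j}.
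$$

For $f\in\mathbb R^{\mathcal X}$ and a law $\mu$, write $F=\sum_jf_{X_j}$ and $\|f\|_\mu^2=\sum_j\operatorname{Var}_\mu(f_{X_j})$. We say that $\mu$ has property $(P_\alpha)$ if
$$
\operatorname{Var}_\mu(F+v\cdot S)\le\alpha\|f\|_\mu^2+|v|^2\qquad\text{for all }f,v.
$$
Equivalently, $\operatorname{Var}_\mu F\le N_\alpha(f):=\min_v\{\alpha\|f-\Psi^\top v\|_\mu^2+|v|^2\}$ for all $f$. The aim of this appendix is the following result.

**Lemma 3.** *If $\nabla^2V\succeq(1-1/m)I$ at the points of $\mathcal K$ within Euclidean distance $2$ of $\mathbb E_{\mu_a}S$, then $\mu_a$ has $(P_{1+C\lambda})$.*

The coefficient of $|v|^2$ must be exactly one. The next lemma moves small errors into $\alpha$.

**Lemma 4.** *Let $\alpha\in[1,3/2]$. If $\operatorname{Var}_\mu F\le(1+C/m)N_\alpha(f)+m^{-2}\|f\|_\mu^2$ for all $f$, then $\mu$ has $(P_{\alpha+C'\lambda})$.*

*Proof.* In the inner product of $\|\cdot\|_\mu$, we have $N_\alpha(f)=\langle f,(\alpha^{-1}+G)^{-1}f\rangle$, where $G=\Psi^\top(\Psi^\top)^*$ has spectrum in $[0,m\lambda]$. For $x$ in this interval,
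$$
\frac{1+C/m}{\alpha^{-1}+x}+\frac1{m^2}\le\frac{1+C''/m}{\alpha^{-1}+x}\le\frac1{\alpha^{-1}+x-2C''\lambda}.\qquad\square
$$

### A.1 The Cavity Equation

For $b\in\mathbb C^{\mathcal X}$, let $p=p(b)$ be $e^b$ normalised to sum to one on each block, and let $p_i$ be its restriction to $\mathcal X_i$. For $\tau\in\mathbb C^m$, let $\tau p=\sum_i\tau_ip_i$. Let $Q$ be the centring map, $(Qf)_x=f_x-p_i\cdot f$ for $x\in\mathcal X_i$.

For $1/2\le s\le1$, let $\Omega_s$ be the open convex set of points $w=(\tau,b,z)$ with
$$
\operatorname{dist}_{\ell^1}(\tau,[0,1]^m)<\frac s{20\lambda},\qquad|\operatorname{Im}(b_x-b_{x'})|<\frac s2\ \text{ within blocks},\qquad d(z)+\frac{|\tau|_1}{16m}<\frac s2 .
$$
On this set, $|\arg p_x|<1/2$, $|p_i|_1<1.14$ and $|\tau|_1\le2m$.

A *field* is a bounded holomorphic map $g:\Omega_s\to\mathbb C^{\mathcal X}$ that depends on $b$ only through $p$. Its norm is $\|g\|=\sup_w\|g(w)\|_\infty$. It is *closed* if, for each $z$, the form $g\cdot\mathrm d(\tau p)$ is closed in $(\tau,b)$. The primitive that vanishes at $\tau=0$ is then
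$$
R(w)=\int_0^1\tau p\cdot g(s'\tau,b,z)\,\mathrm ds'.
$$
For a closed field, put
$$
\Gamma=\tau p\cdot\log p+V(z)+R,\qquad A=\log p+g+\Psi^\top\nabla_z(V+R),\qquad y=z-\Psi(\tau p).
$$
(The data play no role in this appendix, so the letter $y$ is free.) These satisfy
$$
\mathrm d\Gamma=A\cdot\mathrm d(\tau p)+\nabla_z(V+R)\cdot\mathrm dy.\tag{3}
$$

Fix $u\in\mathcal X_i$ and $t\in\mathbb C$. For $f$ with $Qf=f$, put
$$
\sigma=\tau-te_i,\quad q=p(b+f),\quad z'=y+t\psi_u+\Psi(\sigma q),\quad w_t=(\sigma,b+f,z').
$$
The *cavity equation* for $f$ requires that $A(w)-A(w_t)$ equal a constant $c_j$ on each block $\mathcal X_j$. It describes the response of the system when a mass $t$ of site $i$ is fixed at $u$. Given a solution for $t$ between $0$ and $\hbar$, define
$$
(T_\hbar g)_u(w)=-\frac1\hbar\int_0^\hbar\Big\{\log\frac{q_u}{p_u}+g_u(w_t)-g_u(w)\Big\}\mathrm dt .
$$

Write $a=A(w)$ and $G(t)=a\cdot\sigma q-\Gamma(w_t)$. By (3),
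$$
G'(t)=-c_i-\psi_u\cdot\nabla_z(V+R)(w_t)=-a_u+\log q_u+g_u(w_t).
$$
Hence
$$
a_u+\frac{G(\hbar)-G(0)}\hbar=\log p_u+g_u-(T_\hbar g)_u.\tag{4}
$$

### A.2 Lemma 5

At a point $w$, put $\|f\|_k^k=\sum_x|(\tau p)_x||f_x|^k$ for $k=1,2$, and let $\partial_h$ be the derivative in $b$ in direction $h$. The map $Q$ is bounded in these seminorms and in $\|\cdot\|_\infty$.

**Lemma 5.** *Let $g$ be closed on $\Omega_s$ with $\|g\|\le\beta\eta$, where $0<\eta\le s-1/2$. On $\Omega_{s-\eta/2}$:*

*(i) $\|\partial_hg\|_\infty\le C\beta\|h\|_\infty$ and $\|Q\partial_hg\|_2\le C\beta\|h\|_2$;*

*(ii) $\|\partial_{\tau_i}g\|_\infty\le C\beta\lambda$ and $\|Q\partial_{\tau_i}g\|_1\le C\beta$;*

*(iii) $|\nabla_zg_x\cdot\xi|\le C\beta\|\xi\|_*/r$ and $|\nabla_z^2R[\xi,\xi']|\le C\beta m\|\xi\|_*\|\xi'\|_*/r^2$.*

*Proof.* The first bound in each part is Cauchy's estimate. Since $f\cdot\partial_h(\tau p)=\sum_x(\tau p)_x(Qf)_xh_x$, we have
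$$
\|Qf\|_1=\sup_{\|h\|_\infty\le1}|f\cdot\partial_h(\tau p)|.
$$
Closedness gives
$$
\partial_hg\cdot\partial_{h'}(\tau p)=\partial_{h'}g\cdot\partial_h(\tau p),\qquad\partial_{\tau_i}g\cdot\partial_{h'}(\tau p)=\partial_{h'}g\cdot p_i .
$$
Taking the supremum over $h'$ proves (ii), and shows that $\|Q\partial_hg\|_1\le C\beta\|h\|_1$. The Schur test combines this with the supremum bound to give (i).

For (iii), at the point $(s'\tau,b,z)$ the variable $z$ can move by $\varrho r\{\eta/4+(1-s')|\tau|_1/(16m)\}$ within $\Omega_s$. So the norm of $\nabla_z^2R$ is at most
$$
\frac{C\beta\eta|\tau|_1}{r^2}\int_0^1\frac{\mathrm ds'}{\{\eta+(1-s')|\tau|_1/m\}^2}\le\frac{C\beta m}{r^2}.\qquad\square
$$

### A.3 Lemma 6

**Lemma 6.** *There are $\beta,C_0,C_1>0$, depending only on $\varrho$, with the following property. Let $C_1\lambda\le\eta\le s-1/2$, and let $g$ be closed on $\Omega_s$ with $\|g\|\le\beta\eta$. For $w\in\Omega_{s-\eta}$ and $|t|\le4$, the cavity equation has a solution with $\|f\|_\infty\le C_0\lambda$, which vanishes at $t=0$. For $|\hbar|\le4$, $T_\hbar g$ is a field on $\Omega_{s-\eta}$ with $\|T_\hbar g\|\le C_0\lambda$. Both are holomorphic in all variables, including parameters on which $g$ depends holomorphically, and are real for real inputs.*

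*Proof.* We use the seminorms of the point $(\sigma,b,z)$, and put $[f]=\max\{\|f\|_\infty,\sqrt\lambda\|f\|_2\}$. Let $(Bf)_x=(\sigma p)_x(Qf)_x$ and $H=\nabla^2V(z)$, and define
$$
\mathcal J=I+Q\Psi^\top H\Psi B,\qquad M=H^{-1}+\Psi B\Psi^\top .
$$

*Step 1: the linear part.* For $\xi\in\mathbb C^D$, put
$$
|\xi|_+^2=|\xi|^2+\frac12\sum_j\sum_{x,x'\in\mathcal X_j}|\sigma_jp_xp_{x'}|\,|(\psi_x-\psi_{x'})\cdot\xi|^2 .
$$
The quantity $\bar\xi\cdot\Psi B\Psi^\top\xi$ is the same sum without the first modulus. Write $\sigma=\sigma'+\sigma''$ with $\sigma'\in[0,1]^m$ and $|\sigma''|_1<1/(20\lambda)$, which is possible for large $C_1$. Since $\cos1>1/2$,
$$
\operatorname{Re}(\sigma_jp_xp_{x'})\ge\tfrac12(|\sigma_j|-3|\sigma_j''|)|p_xp_{x'}| .
$$
The terms in $\sigma''$ cost at most $|\xi|^2/5$, and $\operatorname{Re}\bar\xi\cdot H^{-1}\xi\ge8|\xi|^2/9$. Hence $\operatorname{Re}\bar\xi\cdot M\xi\ge|\xi|_+^2/2$.

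Next, $(Q\Psi^\top\xi)_x=\sum_{x'}p_{x'}(\psi_x-\psi_{x'})\cdot\xi$, with the sum over the block of $x$. By Cauchy–Schwarz,
$$
[Q\Psi^\top\xi]\le C\sqrt\lambda|\xi|_+,\qquad|\xi\cdot\Psi Bf|\le C|\xi|_+\|f\|_2 .
$$
The lower bound on $M$ now gives $|M^{-1}\Psi Bf|_+\le C\|f\|_2$ and $|M^{-1}\xi|_+\le2|\xi|$. Direct multiplication shows that $\mathcal J^{-1}=I-Q\Psi^\top M^{-1}\Psi B$ and $\mathcal J^{-1}Q\Psi^\top=Q\Psi^\top M^{-1}H^{-1}$. Therefore
$$
[\mathcal J^{-1}f]\le C[f],\qquad[\mathcal J^{-1}Q\Psi^\top\xi]\le C\sqrt\lambda|\xi|.\tag{5}
$$

*Step 2: a fixed-point form.* Put $v=\psi_u-\Psi p_i$, and define three remainders:
$$
E_1=q/p-1-f,\qquad E_2=\nabla V(z')-\nabla V(z)-H(z'-z),
$$
$$
E_3=(g+\Psi^\top\nabla_zR)(w_t)-(g+\Psi^\top\nabla_zR)(w).
$$
Then $z'-z=\Psi B(f+E_1)+tv$, and the cavity equation becomes
$$
f=-E_1+\mathcal J^{-1}\{E_1-Q\Psi^\top(tHv+E_2)-QE_3\}.\tag{6}
$$
Consider centred $f$ with $[f]\le C_2\lambda$. A centred variation $\dot f$ induces variations with
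$$
|\sigma\dot q|_1\le C\sqrt{m/\lambda}\,[\dot f],\qquad|\dot z'|,\ \|\dot z'\|_*\le C\sqrt m\,[\dot f].\tag{7}
$$
In particular, $\|z'-z\|_*/r\le C(C_2+1)\sqrt{\lambda/m}$. If $C_1$ is large in terms of $C_2$, all points below lie in $\Omega_{s-\eta/2}$.

*Step 3: contraction.* On block $j$, we have $|(\dot E_1)_x|\le C\|f\|_\infty(|\dot f_x|+\sum_{x'\in\mathcal X_j}|p_{x'}\dot f_{x'}|)$. So $[\dot E_1]\le CC_2\lambda[\dot f]$.

Cauchy's estimate gives $\|\nabla^2V(z')-H\|\le C\|z'-z\|_*/r$. So (7) gives $\sqrt\lambda|\dot E_2|\le C(C_2+1)\lambda[\dot f]$.

The variation of $Qg$ through $b$ has norm at most $C\beta[\dot f]$, by Lemma 5(i). Here we use that $|q/p|$ is bounded above and below, and that centring at $q$ before applying $Q$ changes nothing. For the rest of $\dot E_3$, note that
$$
\mathrm d\nabla_zR=\sum_x\nabla_zg_x\,\mathrm d(\tau p)_x+\nabla^2_zR\,\mathrm dz .
$$
By Lemma 5(iii), this rest has supremum norm at most $C\beta|\sigma\dot q|_1/m$. Since $[\cdot]\le C\sqrt{m\lambda}\|\cdot\|_\infty$, (7) gives $[Q\dot E_3]\le C\beta[\dot f]$. By (5), the right side of (6) has Lipschitz constant at most $C\{(C_2+1)\lambda+\beta\}$.

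At $f=0$, we have $E_1=0$ and $|tHv+E_2|\le C\sqrt\lambda$. To bound $E_3$, integrate along the segment from $0$ to $t$. Along it, the weights differ from ours only on block $i$, where ours have total mass at most $C/\lambda$. Both bounds of Lemma 5(ii) therefore hold for our weights, and together they give $[Q\partial_{\tau_i}g]\le C\beta\lambda$. The remaining terms have supremum norm at most $C\beta/m$. So the right side of (6) has norm at most $C_3\lambda$ at $f=0$, where $C_3$ does not depend on $C_2$.

Take $C_2=2C_3$, and take $\beta$ and $\lambda$ so small that the Lipschitz constant is at most $1/2$. The iterates of (6) from $f=0$ converge uniformly, which gives the solution and its holomorphy. The same estimates bound the integrand of $T_\hbar g$ by $C\lambda$. $\square$

### A.4 Lemma 7

Lemma 6 cannot be iterated directly, because $T_\hbar g$ need not be closed. We obtain closedness from formal power series in $(\tau,\hbar,t)$ whose coefficients are smooth functions of real $(b,z)$, with $d(z)<1/8$. The definitions and identities of Section A.1 apply to such series.

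Suppose that $g$ is divisible by $\hbar$. The cavity equation then expresses $f$ through terms in which every occurrence of $f$ is multiplied by $\sigma$ or $\hbar$. So it has a unique centred solution without constant term, and $g$ modulo $\hbar^k$ determines $f$ modulo $\hbar^k$. The integrand of $T_\hbar g$ vanishes at $t=0$. Hence
$$
g\equiv g'\pmod{\hbar^k}\quad\Longrightarrow\quad T_\hbar g\equiv T_\hbar g'\pmod{\hbar^{k+1}}.\tag{8}
$$

**Lemma 7.** *There is a closed formal series $g^\infty$ in $(\tau,\hbar)$, divisible by $\hbar$, with $T_\hbar g^\infty=g^\infty$.*

*Proof.* For $N\in\mathbb N^m$, consider $N_i$ labelled variables with values in $\mathcal X_i$ for each $i$. Let $Z_N(a,y)$ be the sum, over their values, of
$$
\exp\Big\{\sum_ja_{x_j}-\hbar^{-1}V\Big(y+\hbar\sum_j\psi_{x_j}\Big)\Big\}.
$$
Let $G_k(N)$ be the coefficient of $\hbar^k$ in $\log Z_N+V(y)/\hbar$. Then
$$
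G_0(N)=\sum_iN_i\log\sum_{x\in\mathcal X_i}e^{a_x-\psi_x\cdot\nabla V(y)}.
$$
For $k\ge1$, $G_k$ is a sum of joint cumulants, under a product law, of terms $\hbar^{l-1}\nabla^lV(y)[\psi_{x_{j_1}},\dots,\psi_{x_{j_l}}]$ with $l\ge2$. Such a cumulant vanishes unless its index sets form a connected hypergraph, which then has at most $k+1$ vertices. So $G_k$ is a polynomial of degree at most $k+1$ without constant term. Consequently,
$$
\Phi(\tau,a,y)=-V(y)+\sum_{k\ge0}\hbar^{k+1}G_k(\tau/\hbar)
$$
is a formal series in $(\tau,\hbar)$.

A formal identity holds if it holds at $\tau=\hbar N$ for all positive integer vectors $N$. Thus adding block constants $c_j$ to $a$ adds $\sum_jc_j\tau_j$ to $\Phi$. Conditioning on one variable gives $\nabla_a\Phi=\tau P$, where $P$ sums to one on each block and
$$
\log P_u=a_u+\hbar^{-1}\{\Phi(\tau-\hbar e_i,a,y+\hbar\psi_u)-\Phi(\tau,a,y)\},\qquad u\in\mathcal X_i.\tag{9}
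$$

Consider the map $(a,y)\mapsto(\log P+\nabla_\tau\Phi,\ y+\Psi(\tau P))$, where $\nabla_\tau\Phi$ is regarded as a vector of block constants. At $\tau=\hbar=0$ it is the diffeomorphism $(a,y)\mapsto(a-\Psi^\top\nabla V(y),y)$, so it has a formal inverse. Let $(A,y)$ be the preimage of $(\log p,z)$. Since $P$ and $p$ are both normalised, $P=p$ and $\nabla_\tau\Phi=0$ there.

Put $\Gamma=A\cdot\tau p-\Phi$. Then $\Gamma=V(z)$ at $\tau=0$, and
$$
\mathrm d\Gamma=(A+\Psi^\top\nabla_y\Phi)\cdot\mathrm d(\tau p)-\nabla_y\Phi\cdot\mathrm dz .
$$
Hence $g^\infty=A+\Psi^\top\nabla_y\Phi-\log p$ is closed, and $\Gamma,A,y$ are the objects attached to it in Section A.1.

Finally, let $q=P$ and $c=\nabla_\tau\Phi$, both evaluated at $(\sigma,A(w),y+t\psi_u)$. The map above commutes with adding block constants, so $A(w)-c=A(w_t)$. Thus $q$ solves the cavity equation, and $G(t)=\Phi(\sigma,A(w),y+t\psi_u)$. Comparing (4) with (9) gives $g^\infty=T_\hbar g^\infty$. The integrand vanishes at $t=0$, so $\hbar$ divides $g^\infty$. $\square$

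### A.5 Lemma 8

Put $k_0=\lceil60\log_2m\rceil$ and $\eta=1/(4k_0+4)$. For small $c_*$, we have $\eta\ge C_1\lambda$ and $\beta\eta\ge8eC_0\lambda$.

**Lemma 8.** *There is a closed field $g$ on $\Omega_{3/4+\eta}$, real at real points, with $\|g\|\le4C_0\lambda$, such that $\|T_1g-g\|\le\delta:=m^{-60}$ on $\Omega_{3/4}$.*

*Proof.* We construct closed fields $g_1,\dots,g_k$ on $\Omega_{1-k\eta}$ by induction on $k\ge0$. They will satisfy $\sum_j2^j\|g_j\|\le4C_0\lambda$, and the Taylor series of $g_j$ at $\tau=0$ will be the coefficient of $\hbar^j$ in $g^\infty$.

Given these fields, Lemma 6 shows that $T_\hbar(\sum_j\zeta_jg_j)$ is holomorphic and bounded by $C_0\lambda$ on $\Omega_{1-(k+1)\eta}$, for $|\hbar|\le4$ and $\sum_j|\zeta_j|\|g_j\|\le\beta\eta$. For a multi-index $\alpha$, apply Cauchy's estimate with radii $\beta\eta\alpha_j/(|\alpha|\|g_j\|)$, omitting any $g_j$ that vanishes. The coefficient of $\hbar^l\zeta^\alpha$ has norm at most
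$$
C_0\lambda\,4^{-l}\frac{|\alpha|!}{\alpha!}\prod_j\Big(\frac{e\|g_j\|}{\beta\eta}\Big)^{\alpha_j}.
$$
Substitute $\zeta_j=\hbar^j$, and write the result as $\sum_{j\ge1}\hbar^jh_j$. Then
$$
\sum_j2^j\|h_j\|\le2C_0\lambda\sum_{l\ge0}\Big(\frac{4eC_0\lambda}{\beta\eta}\Big)^l\le4C_0\lambda .
$$

By (8) and Lemma 7, $h_1,\dots,h_{k+1}$ have the Taylor series prescribed by $g^\infty$. A holomorphic function on $\Omega_s$ vanishes if its Taylor series at $\tau=0$ vanishes on an open set of real $(b,z)$. Hence $h_j=g_j$ for $j\le k$. Applied to the exterior derivative, the same principle shows that $g_{k+1}:=h_{k+1}$ is closed. This completes the induction.

For $k=k_0$, put $g=\sum_{j\le k_0}g_j$. Then $T_1g-g=\sum_{j>k_0}h_j$ has norm at most $4C_0\lambda2^{-k_0}\le\delta$. $\square$

### A.6 Proof of Lemma 3

Use the field of Lemma 8, and write $\mu=\mu_a$.

*Step 1: the partition function.* For $\tau\in\{0,1\}^m$, let $Z(\tau,a,y)$ be the sum of $\exp\{\sum_ja_{x_j}-V(y+\sum_j\psi_{x_j})\}$ over the variables with $\tau_j=1$. Consider real points $w$ for which $y$ is a sum of $m-|\tau|_1$ columns of $\Psi$, so that $z\in\mathcal K$. Put
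$$
\mathcal E(w)=\log Z(\tau,A(w),y)-A(w)\cdot\tau p+\Gamma(w).
$$
Then $\mathcal E=0$ when $\tau=0$. If $\tau_i=1$, conditioning on $X_i=u$ produces the system attached to $w_1$. By (4), this event has probability
$$
p_u\exp\{g_u-(T_1g)_u+\mathcal E(w_1)-\mathcal E(w)\}.
$$
These probabilities sum to one, so induction gives $|\mathcal E(w)|\le|\tau|_1\delta$. The marginals therefore agree with $p$ within a factor $e^{2m\delta}$, and the conditional marginals agree with $q$ within the same factor. Since $q/p=e^{O(\lambda)}$, the joint law of two variables is at most twice the product of their marginals.

From now on take $\tau=(1,\dots,1)$ and $y=0$, and regard $\Gamma$ and $A$ as functions of $p$. By (3), $A$ is the gradient of $\Gamma$. For any $a$, the map $b\mapsto a-g-\Psi^\top\nabla_z(V+R)$ is continuous and bounded, so it has a fixed point. Thus every $a$ equals some $A(p)$ up to block constants, and
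$$
|\log Z(a)-a\cdot p+\Gamma(p)|\le m\delta.\tag{10}
$$

*Step 2: convexity.* Along a segment in $p$ with velocity $\dot p$, put $h=\dot p/p$ and $\dot z=\Psi\dot p$. The second derivative of $p\cdot\log p$ is $\|h\|_2^2$. That of $R$ is
$$
\dot p\cdot\partial_hg+2\sum_x\dot p_x\nabla_zg_x\cdot\dot z+\nabla_z^2R[\dot z,\dot z].
$$
Apply Lemma 5 with $\eta=1/4$ and $\beta=C\lambda$. As $|\dot p|_1^2\le m\|h\|_2^2$, this expression is at most $C\lambda\|h\|_2^2$ in modulus. Write $D$ for a Bregman divergence and $\mathrm{KL}(q\|p)=\sum_j\mathrm{KL}(q_j\|p_j)$. Integrating gives
$$
D_\Gamma(q,p)\ge(1-C\lambda)\mathrm{KL}(q\|p)+D_V(\Psi q,\Psi p).\tag{11}
$$

*Step 3: bounded functions.* Let $\|f\|_\infty\le1$ and $s=\pm m^{-20}$. Let $p$ and $q$ correspond to $a$ and $a+sf$. Pinsker's inequality gives $|q-p|_1^2\le2m\,\mathrm{KL}(q\|p)$. Since $sf\cdot(q-p)=D_\Gamma(q,p)+D_\Gamma(p,q)$, (11) yields $|q-p|_1\le2m|s|$. The segment from $\Psi p$ to $\Psi q$ therefore lies where the hypothesis of the lemma applies, and
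$$
D_V(\Psi q,\Psi p)\ge\tfrac12|\Psi(q-p)|^2-\lambda\,\mathrm{KL}(q\|p).
$$
For any $v$, (10) and (11) now give
$$
\log\mathbb E_\mu e^{sF}\le sf\cdot p+\tfrac12s^2|v|^2+\big\{s(f-\Psi^\top v)\cdot(q-p)-(1-C\lambda)\mathrm{KL}(q\|p)\big\}+2m\delta .
$$
We may restrict to $|v|^2\le2m$, which includes the minimiser in $N_\alpha(f)$ for $\alpha\le2$. By the Gibbs variational principle on each block, the term in braces is at most $\tfrac12s^2(1+C\lambda)\|f-\Psi^\top v\|_\mu^2+C|s|^3m^3$. Add the inequalities for the two signs of $s$. Their left sides sum to at least $s^2\operatorname{Var}_\mu F-C|s|^3m^3$. By homogeneity, for some $\alpha=1+C\lambda$ and all $f$,
$$
\operatorname{Var}_\mu F\le N_\alpha(f)+Cm^{-17}\|f\|_\infty^2.\tag{12}
$$

*Step 4: general functions.* Consider the quadratic form
$$
\mathcal Q(f)=\{\operatorname{Var}_\mu F-\|f\|_\mu^2\}-\{N_\alpha(f)-\alpha\|f\|_\mu^2\}.
$$
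Its bilinear form is bounded by $C\sum_j\mathbb E|f_{X_j}|\sum_j\mathbb E|f'_{X_j}|$. For the first bracket, this follows from the pair bound in Step 1. The second bracket equals $-\alpha^2\xi\cdot\{I+\alpha\sum_j\operatorname{Cov}(\psi_{X_j})\}^{-1}\xi$, with $\xi=\sum_j\operatorname{Cov}(f_{X_j},\psi_{X_j})$.

Let $f$ be centred under $\mu$ with $\|f\|_\mu=1$, and put $f'=f\,1\{|f|\le m^5\}$. Then $\sum_j\mathbb E|f_{X_j}|\le\sqrt m$ and $\sum_j\mathbb E|(f-f')_{X_j}|\le m^{-5}$. Using (12) for $f'$, and $\|f'\|_\mu\le1$,
$$
\mathcal Q(f)\le\mathcal Q(f')+Cm^{-4}\le\alpha-1+C'm^{-4}.
$$
Thus $\operatorname{Var}_\mu F\le N_\alpha(f)+m^{-2}$, and Lemma 4 completes the proof. $\square$

## B Proofs of Main Results

### B.1 Theorem 1

*Step 1: reductions.* Inequality (2) is equivalent to $\operatorname{Ent}F\le2\sum_j\mathbb E\operatorname{Ent}(F\mid U_{-j})$ for bounded $F\ge0$. Product measures satisfy this with constant one. Multiplying a density by a function whose logarithm has oscillation $o$ costs a factor $e^o$, by the perturbation argument of Holley and Stroock (1987). Since $\omega\mathcal L$ is within oscillation $2K\omega$ of an affine function, a large constant in (1) settles the case $m<m_0$.

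Choose increasing finite $\sigma$-fields on $\mathcal Y$ whose limit makes $\phi$ measurable, and whose product limit makes $F$ measurable. Replace $\phi$ and $F$ by their conditional expectations under $P_\theta$ and $P_\theta^{\otimes m}$. The assumptions are preserved, and both sides of the inequality converge by martingale and dominated convergence. We may thus take $\mathcal Y$ finite and $\mathcal H=\mathbb R^D$.

Put $\psi_x=\sqrt\lambda\,\phi(x)$ and $W(z)=\omega\mathcal L(z/r)$. By (1), we may assume that $\kappa=K\omega/r^2$ is smaller than any given constant. We treat all laws $\nu\propto\exp\{\sum_ja_{x_j}-W(S)\}$, where $a$ is arbitrary and each block is a copy of a nonempty subset of $\mathcal Y$. This class contains $\nu_\theta$ and is closed under conditioning on coordinates.

*Step 2: adding curvature.* Let $V_1(z)=z\cdot z/2+W(z)$. We claim that every law $\mu^1\propto\exp\{\sum_ja_{x_j}-V_1(S)\}$ has $(P_{1+C\lambda})$. Under Assumption 2(ii), this is Lemma 3.

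Under Assumption 2(i), take $\|\cdot\|_*=|\cdot|$. By Brouwer's theorem, there is $z_0\in\mathcal K$ with $z_0=\Psi q$, where $q=p\{a-\Psi^\top\nabla V_1(z_0)\}$. Let $V_2$ be the Taylor polynomial of degree five of $V_1$ at $z_0$, and let $\mu^2$ be the corresponding law. Since $\|\nabla^kW\|\le\kappa r^{2-k}$ for $2\le k\le6$, we have $\|\nabla^2V_2-I\|\le C\kappa\le1/10$ on $\{d<1\}$.

For $l=1,2$, the law $\mu^l$ is the product law $q$ reweighted by $e^{-D_l}$, where $D_l=D_{V_l}(S,z_0)$ lies between $0.45|S-z_0|^2$ and $0.55|S-z_0|^2$. Jensen's inequality gives $\mathbb E_q(e^{-D_l}\mid X_j)\ge e^{-1.1m\lambda}$. So the event $\mathcal B=\{|S-z_0|^2>9m\lambda\}$ has
$$
\mu^l(\mathcal B\mid X_j)\le e^{-2m\lambda}.
$$
For $z\in\mathcal K$ with $|z-z_0|\le4\sqrt{m\lambda}$, Taylor's theorem gives $|V_1-V_2|\le C\kappa\lambda/m$ and $\nabla^2V_2\succeq(1-C\kappa/m^2)I$. Lemma 3 therefore applies to $\mu^2$. Moreover, $\mu^1\le(1+C/m)\mu^2$ off $\mathcal B$, and the marginals of the two laws agree within a factor $1+C/m$. For $f$ centred under $\mu^2$,
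$$
\operatorname{Var}_{\mu^1}F\le(1+C/m)\operatorname{Var}_{\mu^2}F+m\sum_j\mathbb E_{\mu^1}(f_{X_j}^21_{\mathcal B}).
$$
The last term is at most $m^{-2}\|f\|_{\mu^1}^2$. Lemma 4 proves the claim.

*Step 3: removing the curvature.* Draw $X\sim\nu$, and let $\zeta$ be $S$ plus an independent standard Gaussian vector. Given $\zeta$, the law of $X$ has the form in Step 2, so it has $(P_\alpha)$ with $\alpha=1+C\lambda$. The negative log density of $\zeta$ has Hessian $I-\Sigma$, where $\Sigma=\operatorname{Cov}(S\mid\zeta)$. This is positive definite, because $N_\alpha(\Psi^\top v)<|v|^2$ for $v\ne0$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}h\le\mathbb E[\nabla h\cdot(\nabla^2U)^{-1}\nabla h]$ under a density $e^{-U}$ with $\nabla^2U\succ0$. Apply it to $h=\mathbb E(F\mid\zeta)$, whose gradient is $c=\operatorname{Cov}(F,S\mid\zeta)$:
$$
\begin{aligned}
\operatorname{Var}_\nu F&\le\mathbb E\big[\operatorname{Var}(F\mid\zeta)+c\cdot(I-\Sigma)^{-1}c\big]\\
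&=\mathbb E\sup_v\big\{\operatorname{Var}(F+v\cdot S\mid\zeta)-|v|^2\big\}\\
&\le\alpha\sum_j\mathbb E\operatorname{Var}(f_{X_j}\mid\zeta)\le\alpha\|f\|_\nu^2 .
\end{aligned}\tag{13}
$$

*Step 4: entropy.* Bound (13) holds for every $a$. So the Legendre transform of the log partition function has Hessian at least $\alpha^{-1}$ times that of $p\cdot\log p$. Its Bregman divergence between the marginals of $\xi$ and $\nu$ equals $\sup_f\{\mathbb E_\xi F-\log\mathbb E_\nu e^F\}$, which is at most $\mathrm{KL}(\xi\|\nu)$. Hence
$$
\sum_j\mathrm{KL}(\xi_j\|\nu_j)\le\alpha\,\mathrm{KL}(\xi\|\nu).
$$

Let $A_k$ be the best constant in (2) over systems in which all but $k$ blocks are singletons, so that $A_1\le1$. Let $\mathcal D$ be the sum in (2). Apply the chain rule at each of the $k$ remaining coordinates, and add the results:
$$
k\,\mathrm{KL}(\xi\|\nu)\le\alpha\,\mathrm{KL}(\xi\|\nu)+(k-1)A_{k-1}\mathcal D .
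$$
For small $c_*$, it follows that
$$
A_m^{-1}\ge\prod_{k=1}^{m-1}(1-C\lambda/k)\ge1-C\lambda(1+\log m)\ge1/2 .
$$
This proves (2). By the chain rule and convexity, one update reduces $\mathrm{KL}(\xi\|\nu)$ by at least $\mathcal D/m$. $\square$

### B.2 Corollary 1

Linearising (2) gives $\operatorname{Var}F\le2\sum_j\mathbb E\operatorname{Var}(F\mid U_{-j})$. An update is an average of orthogonal projections, so $4m$ updates contract centred functions in $L^2$ by a factor $e^{-2}<1/7$.

Let $J=\lceil100(1+\omega\Delta)^2\rceil$ and $\gamma=\omega\Delta/J$. Let $\nu_k$ be the law $\nu_\theta$ at learning rate $k\omega/J$, and let $\mathcal P_k$ be the kernel of $4m$ updates for $\nu_k$. Draw $U^0\sim\nu_0$ and $U^k\sim\mathcal P_k(U^{k-1},\cdot)$, and put
$$
\hat Z=\exp\Big\{-\frac\omega J\sum_{k=1}^J\mathsf L_{m,n}(\theta,U^{k-1})\Big\}.
$$
With $w_k=\mathrm d\nu_k/\mathrm d\nu_{k-1}$, we have $\hat Z/Z(\theta)=\prod_kw_k(U^{k-1})$. This has mean one by invariance, and $|w_k-1|\le2\gamma$.

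By reversibility, its second moment is $\nu_J(h_J)$, where $h_0=1$ and $h_k=\mathcal P_k(w_kh_{k-1})$. Let $a_k$ and $b_k$ be the mean and standard deviation of $h_k$ under $\nu_k$. Since $a_k=\nu_{k-1}(w_k^2h_{k-1})$,
$$
a_k\le(1+4\gamma^2)a_{k-1}+5\gamma b_{k-1},\qquad b_k\le\tfrac17(2b_{k-1}+3\gamma a_{k-1}).
$$
By induction, $a_k\le(1+9\gamma^2)^k$ and $b_k\le\gamma(1+9\gamma^2)^k$. The relative variance is thus at most $e^{0.09}-1<1/10$.

In the finite case, an update is performed by enumerating $\mathcal Y$. Average $O(|\Theta|/\epsilon^3)$ copies of $\hat Z$ at each $\theta$. By Chebyshev's inequality, all averages have relative error at most $\epsilon/4$ with probability at least $1-\epsilon/2$. Then sample $\theta$ with probability proportional to $\pi(\theta)$ times its average. $\square$

### B.3 Theorem 2

We reduce from exact cover, which is NP-complete (Karp, 1972): given $M\in\{0,1\}^{N\times N}$ with $N\ge2$, decide whether $Mt=\mathbf 1$ has a solution $t\in\{0,1\}^N$.

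*Step 1: parameters.* Let $n$ be a large power of two, polynomial in $N$, such that $\ell=\lfloor m^{1/100}\rfloor\ge N^{10}$. Choose integer powers of two $\alpha$ and $\Lambda$ such that
$$
\varepsilon:=\frac{n\alpha^2}{m^2}\in\Big[\frac{2000}{\log m},\frac{8000}{\log m}\Big],\qquad\gamma:=\frac{\varepsilon\Lambda^2}2\in[\ell,4\ell].
$$
If $c$ is small, then $\alpha\le1/4$. Also $e^{-2\pi^2/\varepsilon}\ge1/\ell$.

*Step 2: the model.* The law $P_1$ has states carrying the following vectors in $\mathbb R^{N\ell^3}\times\mathbb R^N\times\mathbb R^N$, for $v\le N$ and $k\le\ell^3$:
$$
\pm(e_{vk},0,0),\qquad\pm\ell^{-4}\Big(-\sum_ke_{vk},\ \Lambda Me_v,\ \Lambda e_v\Big).
$$
Each has probability $\ell^{10}/(2m)$. The remaining mass goes to a null state, which carries the zero vector. Subtract $(0,\Lambda\mathbf 1,\Lambda\mathbf 1/2)/m$ from every vector, and call the result $\xi(u)$. Then $|\xi(u)|_1\le2$.

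Let $B_{vk}$ and $\ell^4t_v$ be the signed counts of the two kinds of state. With $S=\sum_j\xi(U_j)$,
$$
\frac\varepsilon2|S|^2=\frac\varepsilon2\sum_{v,k}(B_{vk}-t_v)^2+\gamma\,\mathcal Q(t),\qquad\mathcal Q(t)=|Mt-\mathbf 1|^2+|t-\mathbf 1/2|^2 .
$$

*Step 3: the two losses.* For the MMD, take $k(u,u')=\alpha^2\xi(u)\cdot\xi(u')/2$, and let every observation be an extra point with $\xi=0$. Then $n\mathsf L^k_{m,n}=\varepsilon|S|^2/2$.

For the KDE, pad the dimension to a power of two $D\le\ell^4$. Let the observations be the rows $h_i$ of a Hadamard matrix and their negatives, each repeated $n/(2D)$ times. Take $k(h,u)=1+\alpha h\cdot\xi(u)\in[1/2,3/2]$, which is a density relative to the uniform law on these $2D$ points. Then
$$
n\mathsf L^h_{m,n}=-\frac n{2D}\sum_{i=1}^D\log\Big\{1-\frac{\alpha^2(h_i\cdot S)^2}{m^2}\Big\}=\frac\varepsilon2|S|^2+O(|S|_1^4/m^2).
$$

Both losses are nonnegative. The number of non-null draws has mean at most $\ell^{14}$, so it exceeds $m^{1/5}$ with probability at most $e^{-m^{1/5}}$. The same is true if the counts are replaced by independent Poisson variables with the same means. Below this level, the ratio of the multinomial and Poisson probabilities is $1+o(1)$, and $|S|_1\le2m^{1/5}$. For either loss, therefore,
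$$
Z(1)=\{1+o(1)\}\,\mathbb E_{\rm Poisson}\big[e^{-\varepsilon|S|^2/2}\big]+O(e^{-m^{1/5}}).\tag{14}
$$
This also holds with both expectations restricted to any event determined by the counts.

*Step 4: the Poisson sum.* Each signed count has probabilities
$$
s(b)=\frac1{2\pi}\int_{-\pi}^\pi\cos(bx)e^{-\ell^{10}(1-\cos x)}\mathrm dx .
$$
Hence $s(0)(1-Cb^2\ell^{-10})\le s(b)\le s(0)$, and $s(0)=(2\pi\ell^{10})^{-1/2}\{1+O(\ell^{-10})\}$. Poisson summation gives
$$
\vartheta(x):=\sum_{b\in\mathbb Z}e^{-\varepsilon(b-x)^2/2}=\sqrt{2\pi/\varepsilon}\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/\varepsilon}\cos(2\pi jx).
$$
The terms $j=\pm1$ show that $\vartheta(x)\le\vartheta(0)\exp\{-8\operatorname{dist}(x,\mathbb Z)^2/\ell\}$. Put
$$
Z_*=s(0)^{N(\ell^3+1)}\vartheta(0)^{N\ell^3}e^{-\gamma N/4}.
$$
Then $0\le-\log Z_*\le\ell^4$, so the additive error in (14) is negligible.

After summing over the $B_{vk}$, each solution $t$ contributes at least $Z_*/2$. A general $t\in(\ell^{-4}\mathbb Z)^N$ contributes at most $Z_*e^{\gamma N/4-E(t)}$, where
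$$
E(t)=\gamma\,\mathcal Q(t)+8\ell^2\operatorname{dist}(t,\mathbb Z^N)^2 .
$$

Let $\delta_N=1/(10N^{3/2})$, and call $t$ *remote* if it is not within $\delta_N$ of a solution. We claim that $E(t)\ge\gamma(N/4+1/2)$ for remote $t$. If $\operatorname{dist}(t,\mathbb Z^N)>\delta_N$, the second term of $E$ is at least $\gamma N$. Otherwise the nearest integer point is not a solution, and $\mathcal Q\ge N/4+1$ there. Since $\sqrt{\mathcal Q}$ is $2N$-Lipschitz, $\mathcal Q(t)\ge N/4+1/2$. This proves the claim.

As $E\ge\gamma\mathcal Q$ too, remote points satisfy $E\ge(\gamma-1)(N/4+1/2)+\mathcal Q$. Since $\sum_te^{-\mathcal Q(t)}\le(C\ell^4)^N$, their total contribution is at most $Z_*e^{-\gamma/3}$.

*Step 5: part (i).* Let $P_0$ be a point mass at a new state with $\xi=we_1/m$. Choose the rational number $w\le\ell^3$ so that $\varepsilon w^2/2=-\log Z_*+\gamma/6+O(1)$, which can be done in polynomial time. Then $Z(0)=Z_*e^{-\gamma/6+O(1)}$. The implicit posterior gives $\theta=1$ probability $1-o(1)$ if an exact cover exists, and $o(1)$ otherwise. One draw with total variation error $1/4$ thus decides exact cover with bounded error.

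*Step 6: part (ii).* Take $N=2$ and let all entries of $M$ be one, so that the solutions are $(1,0)$ and $(0,1)$. The strip $|t_1-t_2|\le2\ell^{-4}$ is remote, and has $\nu_1$-probability at most $4e^{-\ell/3}$. By symmetry, $F=1\{t_1>t_2\}$ has variance at least $1/5$. Changing one pseudo-observation can alter $F$ only within the strip, so
$$
\sum_j\mathbb E\operatorname{Var}(F\mid U_{-j})\le4me^{-\ell/3}.
$$
Linearising (2) shows that its constant must be at least $e^{\ell/3}/(20m)>\exp(m^{1/200})$. $\square$

## C Applications

### C.1 Lemma 1

Take $\phi(u)=k(\cdot,u)$, let $\mathcal C$ be the unit ball, and put $\mathcal L(z)=\|z-n^{-1}\sum_i\phi(y_i)\|^2$. Then $\nabla^2\mathcal L=2I$, higher derivatives vanish, and $0\le\mathcal L\le4$ on $\mathcal C$. $\square$

### C.2 Lemma 2

Rescaling $k$ adds a constant to the loss, so assume that $1/B\le k\le1$. Take $\mathcal H=\mathbb R^n$ with $\|z\|^2=n^{-1}\sum_iz_i^2$, and let $\|\cdot\|_*$ be the supremum norm. Put $\phi(u)=(k(y_i,u))_{i\le n}$, $\mathcal C=[1/B,1]^n$ and $\mathcal L(z)=-n^{-1}\sum_i\log z_i$.

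The Hessian operator is $\operatorname{diag}(z_i^{-2})$, which is positive on $\mathcal C$. Within distance $1/(2B)$ of $\mathcal C$, we have $\operatorname{Re}z_i>1/(2B)$. So $\mathcal L$ is holomorphic there, and its Hessian has norm at most $4B^2$. Finally, $0\le\mathcal L\le\log B$ on $\mathcal C$. $\square$
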